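\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{Signatures Maintained Exactly over Non-Legal Streams\\ with Recovery Are Close to Adaptive MinHash}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clementi, Gual\`a, Pep\`e Sciarria and Straziota (WSDM'25) showed how to maintain the $k$-MinHash signature of a set exactly and in small space, provided the set can occasionally be re-read by a \emph{recovery query}. Their updates may be \emph{non-legal}: they may insert present elements and delete absent ones. They asked whether the technique extends to other notions of similarity.

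We prove that an adaptive form of MinHash is essentially the only possibility. Suppose that a randomized signature of subsets of $[N]$ is maintained in $s$ bits, with zero error on all streams, legal or not. Suppose that, on sets of size about $n\le N/2$, the expected number of recoveries per update is at most $K/n$, with $K\ge1$. Then, with probability $1-\eps$, the signature of a random $n$-element set can be computed from the first
\[
k=\widetilde O\big(\eps^{-7}s^3K(K+s)\big)
\]
of its elements met by an adaptive scan of at most $kN/n$ elements of the universe. For permutation-invariant schemes this holds for every fixed $n$-element set. Conversely, every permutation-invariant signature of this form can be maintained exactly with $s=O(k\log N)$ and $K=O(k)$.

The exponent $2$ of $K$ is optimal, and the theorem fails if errors are allowed or if streams are promised to be legal. The proof rests on a dimension-free isoperimetric inequality for random overwrites and on the spread lemma. We also determine, up to logarithmic factors, the cost of exact signatures for angular similarity and for a given Hamming distance.
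\end{abstract}

\section{Introduction}\label{sec:intro}

Similarity search over a large collection of sets usually begins by replacing each set $A\subseteq U=[N]$ with a short random \emph{signature} $f(A)$. MinHash \cite{Bro97} does this for Jaccard similarity, and SimHash \cite{Cha02} for cosine similarity. The same signatures serve both to estimate the similarity of two sets and to list candidate similar pairs. When the sets change, their signatures have to be kept up to date, preferably without looking at the sets themselves.

A stream of insertions and deletions is \emph{legal} if every update really changes the set. On legal streams any linear sketch can be maintained, SimHash included, and sketches supporting Jaccard queries are given in \cite{BSS20}. Legality is lost as soon as several sources report the same change. An update then only says what the status of an element is \emph{now}, and a small-space algorithm generally cannot tell whether anything has happened.

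Clementi et al.\ \cite{CGPS25} proposed the \emph{Data Stream with Recovery} model for this situation. The sets are stored elsewhere, and the algorithm may ask to re-read one of them, at a cost proportional to its size. Their \emph{buffered} $k$-MinHash uses $O(k\log N)$ words per set and accepts non-legal streams. It always returns the signature that would be computed from scratch, and with high probability $\Omega(|A|)$ updates pass between two recoveries. Their paper ends by asking whether buffering can be applied to other similarity notions, such as Cosine and Hamming.

Buffering works because a MinHash signature depends on a few elements, which can be watched. A general algorithm need not work this way. At each recovery it sees the whole set and may compute anything about it, for instance how far the signature is from changing. Between recoveries it may run any small-space test on the stream to decide when to look again. So the question behind the one in \cite{CGPS25} is the following: \emph{which signatures can be maintained exactly in this model, by any technique?}

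\subsection{Our Contribution}

We answer this question up to polynomial factors and an arbitrarily small probability of disagreement, one set size $n\le N/2$ at a time.

A data structure is \emph{exact} if it holds the correct signature after every stream, legal or not. It has \emph{overhead} $K$ if, on sets of size about $n$, it makes at most $K/n$ recoveries per update in expectation. Thus $K$ is the amortized number of elements re-read per update. An \emph{adaptive $k$-MinHash} scans the universe in some order until it meets an element of $A$. It then chooses a new order, which may depend on what it has found, and goes on. It stops after at most $k$ elements of $A$ and at most $kN/n$ probes, and outputs a function of the elements found. A scheme is \emph{symmetric} if its distribution is invariant under permutations of $U$. Formal definitions are in Section~\ref{sec:prelim}.

\begin{itemize}
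\item \textbf{Every exactly maintainable signature is close to an adaptive MinHash} (Theorem~\ref{thm:main}). If $f$ has an exact structure with $s$ bits and overhead $K\geq 1$, then some adaptive $k$-MinHash with $k=\widetilde O(\eps^{-7}s^3K(K+s))$ returns $f(A)$ with probability $1-\eps$ on a random set of size $n$. Here $\widetilde O$ hides powers of $\log N$. If $f$ is symmetric, the guarantee holds for every fixed set of size $n$. Nothing is assumed about the similarity notion or about how the structure works.

\item \textbf{The converse holds} (Proposition~\ref{prop:converse}). Every symmetric adaptive $k$-MinHash has an exact structure with $O(k\log N)$ bits and overhead $2k$. This structure is just a buffer of the elements found. Together, the two results characterize the symmetric signatures that are close to ones of polylogarithmic cost (Corollary~\ref{cor:char}).

\item \textbf{The exponent of $K$ is optimal, and both correctness assumptions are needed} (Propositions~\ref{prop:tight} and~\ref{prop:tribes}). One signature with $s=O(\log N)$ needs $k=\widetilde\Omega(K^2)$. There are signatures of logarithmic cost that need $k=\widetilde\Omega(n)$ if the structure may err with small constant probability, or if it only has to work on legal streams.

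\item \textbf{Cosine and Hamming} (Theorem~\ref{thm:cosine}). Over all schemes with the collision probabilities of SimHash, the least $s+K$ of an exact structure is $\widetilde\Theta(\sqrt n)$. Over all schemes that separate sets at Hamming distance $\Delta\le n/2$ with probability at least $1/4$, it is $\Theta(n/\Delta)$. These two bounds are elementary and do not need the main theorem.
\end{itemize}

The first item is the main result. For a symmetric scheme it implies that, on any two sets of size $n$, every similarity estimate and every collision test computed from the signatures is reproduced by an adaptive MinHash, except with probability $2\eps$. The result is information-theoretic: we do not claim that the scan can be found efficiently. We also do not claim that the powers of $s$, $\log N$ and $1/\eps$ are optimal.

\paragraph{Paper's Organization.}
Section~\ref{sec:prelim} defines the model and recalls the tools we use, and Section~\ref{sec:comparison} discusses earlier work. Section~\ref{sec:main} proves the characterization. Section~\ref{sec:apps} treats Cosine and Hamming similarity and the tightness examples. Section~\ref{sec:future} lists open problems.

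\section{Preliminaries}\label{sec:prelim}

We identify subsets of $U=[N]$ with vectors in $\{0,1\}^N$. Throughout, $1\le n\le N/2$, $\alpha=n/N$, and $L=\lceil\log_2N\rceil+1$.

A \emph{signature scheme} is a random function $f:2^U\to\Sigma$, determined by a \emph{seed}. It is \emph{symmetric} if $f\circ\varphi$ is distributed as $f$ for every permutation $\varphi$ of $U$. Two jointly distributed schemes $f,g$ are \emph{$\eps$-close at size $n$} if $\Pr[f(A)\ne g(A)]\le\eps$ for every $A$ of size $n$.

\begin{definition}[exact structure]\label{def:structure}
An \emph{$s$-bit structure} has at most $2^s$ states and free access to the seed. It is initialized by reading a set. An update ``insert $i$'' or ``delete $i$'' replaces the current set $A$ by $A\cup\{i\}$ or $A\setminus\{i\}$. Depending only on the seed, its state, the update and fresh private coins, the structure either moves to a new state or makes a \emph{recovery}. In a recovery it may also use the whole current set, with unlimited computation, to choose its new state. Each state $m$ has an output $\out(m)$. The structure is \emph{exact} for $f$ if the output equals $f(A)$ after every stream, for every seed and every outcome of the coins.
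\end{definition}

\begin{definition}[overhead]\label{def:overhead}
A structure has \emph{overhead $K$ at size $n$} if there is a number $c_0$ with the following property. For every fixed initial set and every fixed stream of $t$ updates along which the size stays in $[n/2,n]$, the expected number of recoveries is at most $c_0+Kt/n$.
\end{definition}

\begin{definition}[adaptive $k$-MinHash]\label{def:adaptive}
A scheme is an \emph{adaptive $k$-MinHash} for size $n$ if, for every seed, it is computed by a decision tree with probes ``is $i\in A$?'' in which every root-to-leaf path has at most $k$ positive answers and at most $kN/n$ probes.
\end{definition}

Between two positive answers such a tree follows a fixed order of the universe, so it is computing a MinHash value. The ordinary $k$-MinHash and bottom-$k$ signatures, under random permutations, make at most $kN/n$ probes in expectation on a set of size $n$. By Markov's inequality they are $\eps$-close to adaptive $\lceil k/\eps\rceil$-MinHash schemes. Every scheme agrees with an adaptive $n$-MinHash on all sets of size $n$.

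We use the spread lemma of \cite{ALWZ21,FKNP21} in the following form.

\begin{theorem}[{\cite[Theorem~1.2]{MNSZ22}}]\label{thm:spread}
There is an absolute constant $C\ge1$ such that the following holds. Let $F$ be a random subset of a finite set, with $|F|\le N$, and suppose that $\Pr[H\subseteq F]\le\kappa^{|H|}$ for all $H$, where $\kappa<1$. If a set $V$ contains each element independently with probability at least $C\kappa\log_2N$, then with probability at least $0.9$ it contains a set in the support of $F$.
\end{theorem}

We write $\KL(P\|Q)$ for relative entropy in nats, and $P^H$ for the marginal of $P$ on the coordinates in $H$. Besides convexity, the chain rule and Pinsker's inequality, we use three standard facts. Let $Q$ be a product measure.
\begin{enumerate}
\item[(F1)] $\sum_i\KL(P^{\{i\}}\|Q^{\{i\}})\le\KL(P\|Q)$.
\item[(F2)] If a random set $H$ contains each coordinate with probability at most $\theta$, then $\E\,\KL(P^H\|Q^H)\le\theta\,\KL(P\|Q)$.
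\item[(F3)] For every event $E$, $\;P(E)\ln(1/Q(E))\le\KL(P\|Q)+\ln2$.
\end{enumerate}
Fact (F2) is Shearer's inequality. It holds because, by convexity, the term of coordinate $i$ in the chain rule for $P^H$ is at most its term in the chain rule for $P$.

\section{Comparison with previous results}\label{sec:comparison}

To our knowledge, no characterization and no lower bound was known for the model of \cite{CGPS25}. That paper gives an upper bound for one signature. Its structure has since been used for dynamic quasi-clique detection \cite{Chen26}, which was the other direction it proposed.

The closest results in spirit concern turnstile streams. Li, Nguyen and Woodruff \cite{LNW14} showed that turnstile algorithms for very long streams might as well be linear sketches. The theorem was strengthened in \cite{AHLW16}, and versions for streams of polynomial length appear in \cite{HLY19,JLY26}. Its limits are studied in \cite{KP20}. These works rely on updates that commute and can be undone, and their algorithms never see the underlying vector. Our updates are irreversible overwrites, and our algorithms read the entire input again and again. Moreover, those reductions apply to bounded-error algorithms, whereas our theorem is false for them (Proposition~\ref{prop:tribes}).

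Without recovery, non-legal streams are a case of the \emph{resettable} or \emph{forget} model \cite{GLH08,PCVM24,LNSW25,CGNS26}. The algorithms there are built on sampling, and lower bounds are known for particular statistics such as the cardinality \cite{PCVM24}. Our theorem shows that, for exact signatures, adaptive sampling is universal even when recoveries are available.

Several ingredients of the proof are borrowed. Lemma~\ref{lem:iso} is proved by Talagrand's induction method \cite{Tal95}; we have not seen the inequality itself elsewhere. The partition in Lemma~\ref{lem:pieces} follows the density-restoring partitions of \cite{GPW17} and the spread approximations of \cite{KZ24}. The use of the spread lemma to reach a prescribed assignment comes from lifting theorems \cite{LMMPZ22}. In Lemma~\ref{lem:tree} we probe likely coordinates, as in \cite{IR89,BM09}. That lemma is related to Smyth's conversion of approximate certificates into decision trees \cite{Smy02}, which loses a square that we avoid.

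\section{Exact structures and adaptive MinHash}\label{sec:main}

\paragraph{Main Technical Ideas.}
We run the structure on a random set $x$ and feed it updates that change nothing: present elements are inserted and absent ones are deleted. During an \emph{epoch} of about $\eps n/K$ such updates it probably makes no recovery. We cut the epoch into segments and record the states at the cuts.

We may now replace $x$ by any other set consistent with the first state, and each segment by any other segment that causes the same transition. The structure notices nothing. Since it is exact, every set $y$ produced in this way has the signature of $x$. The task is to show that this produces almost every $y$, subject to a condition on few coordinates.

We do so in two steps. A long first segment brings us within Hamming distance $\widetilde O(sK)$ of almost any target $y$, a distance that depends on $n$ and $N$ only through logarithms. Many short segments then correct the remaining coordinates, one per segment, without spoiling the others. The structure can prevent this only for a small set of \emph{blocked} coordinates. The outcome is a certificate for $f(x)$ that is valid for all but an exponentially small fraction of the sets passing it. Finally, we turn these certificates into a decision tree.

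\subsection{Definitions and Properties}

Let $\mu$ be the product measure on bit vectors in which each bit is $1$ with probability $\alpha$. A \emph{segment} is a vector $u$ over $\{0,1,*\}$. It stands for the stream that, in increasing order of $i$, inserts $i$ if $u_i=1$ and deletes $i$ if $u_i=0$. We say that $u$ \emph{writes} $i$ if $u_i\neq *$. The result of applying $u$ to $x$ is denoted by $u\circ x$. We say that $u$ \emph{agrees} with $y$ if $u\circ y=y$. For $0<q\le1/2$, let $\nu_q$ be the product measure on segments in which each entry is $0$, $1$, $*$ with probabilities $\alpha q$, $\alpha q$, $1-2\alpha q$.

A set of measure $e^{-s}$ in the cube may be at distance about $\sqrt{sN}$ from a typical point. Our first lemma says that overwrites remove the dependence on the dimension, even if they are restricted to an arbitrary family of measure $e^{-s}$. The typical distance becomes $O(s/p)$, where $p$ is the overwrite rate.

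\begin{lemma}[overwriting inequality]\label{lem:iso}
Let $0<p\le1/2$, and let $X\subseteq\{0,1\}^I$ and $W\subseteq\{0,1,*\}^I$ be nonempty, where $I$ is finite. Let $D(y)$ be the Hamming distance from $y$ to $\{u\circ x:x\in X,\ u\in W\}$. Then
\[
\E_{y\sim\mu}\,(1+p)^{D(y)}\le\frac1{\mu(X)\,\nu_p(W)} .
\]
\end{lemma}

\begin{proof}
We use induction on $|I|$; the case $I=\emptyset$ is trivial. Single out one coordinate. Let $X_a$ for $a\in\{0,1\}$, and $W_z$ for $z\in\{0,1,*\}$, be the slices of $X$ and $W$ at that coordinate. Put
\[
g_a=\frac{\mu(X_a)}{\max_{a'}\mu(X_{a'})},\qquad
h_z=\frac{\nu_p(W_z)}{\max_{z'}\nu_p(W_{z'})},\qquad
F_e=\max_{a,z}\;g_ah_z(1+p)^{-\mathbf 1[z\circ a\ne e]} .
\]
Let $\bar g$ and $\bar h$ be the means of $g$ and $h$ under one coordinate of $\mu$ and of $\nu_p$. Condition on the value $e$ of the special coordinate of $y$, and apply the induction hypothesis to the pair of slices attaining $F_e$. This reduces the claim to
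\begin{equation}\label{eq:onedim}
\bar g\,\bar h\;\E_e[1/F_e]\le1 .
\end{equation}

Some pair $(a,z)$ has $g_a=h_z=1$. So one of $F_0,F_1$ equals $1$, and the other is at least $1/(1+p)$. Write the other as $F_e=1-t$, so that $t/(1-t)\le p$. Let $\beta\in\{\alpha,1-\alpha\}$ be the probability of this value $e$.

Writing $e$ produces $e$ whatever the old bit is, so $h_e\le1-t$. Leaving the old bit $e$ unchanged also produces $e$, so $g_eh_*\le1-t$. With $\gamma=1-g_e$ and $\eta=1-h_*$, the latter reads $\gamma+\eta-\gamma\eta\ge t$. Since $1-2\alpha p\ge1-\alpha\ge\beta$, we have
\[
\bar g\le1-\beta\gamma,\qquad
\bar h\le1-\alpha pt-\beta\eta\le(1-\alpha pt)(1-\beta\eta).
\]
Also $(1-\beta\gamma)(1-\beta\eta)=1-\beta(\gamma+\eta-\beta\gamma\eta)\le1-\beta t$. Hence the left side of \eqref{eq:onedim} is at most
\[
(1-\alpha pt)(1-\beta t)\Big(1+\frac{\beta t}{1-t}\Big)
=(1-\alpha pt)\Big(1+\frac{\beta(1-\beta)t^2}{1-t}\Big)
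\le(1-\alpha pt)(1+\alpha pt)\le1 . \qedhere
\]
\end{proof}

The second lemma provides the segments that correct single coordinates.

\begin{lemma}[repair lemma]\label{lem:pieces}
Let $0<q\le1/2$, let $b\ge1$ be an integer, and let $t=\lfloor1/(8CqL)\rfloor$. Every $W\subseteq\{0,1,*\}^N$ can be partitioned into a \emph{remainder} of $\nu_q$-measure at most $2^{-b}$ and at most $(2N+1)^b$ \emph{pieces}. Each piece $\cP$ has a set of at most $9b/(\alpha q)$ \emph{blocked} coordinates such that, with probability at least $1-2N2^{-t}$ over $y\sim\mu$, the following holds:
\begin{quote}
$(\star)$ If some member of $\cP$ agrees with $y$, then for every unblocked $i$ some member of $\cP$ agrees with $y$ and writes $i$.
\end{quote}
\end{lemma}

\begin{proof}
View a segment $u$ as the set of \emph{literals} $(i,u_i)$ with $u_i\ne*$. Put $w=\alpha q$, the probability of each literal.

\emph{The partition.} Start with $\cR=W$. While $\nu_q(\cR)>2^{-b}$, choose a segment $G$ maximizing $2^{-|G|}\nu_q(\cR\mid G\subseteq u)$. Remove the piece $\cP=\{u\in\cR:G\subseteq u\}$ from $\cR$. Comparison with $G=\emptyset$ shows that $|G|<b$ and $\nu_q(\cR\mid G\subseteq u)>2^{-b}$. No $G$ is chosen twice, which bounds the number of pieces.

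Let $\Pr_\cP$ denote $\nu_q$ conditioned on $\cP$. By the maximality of $G$, every set $H$ of literals on coordinates not written by $G$ satisfies
\begin{equation}\label{eq:spread}
\Pr\nolimits_\cP[H\subseteq u]\le(2w)^{|H|}.
\end{equation}

\emph{Blocked coordinates.} Call $i$ blocked if $G$ writes $i$, or if one of the two literals of $i$ has probability less than $w/2$ under $\Pr_\cP$. The relative entropy of $\Pr_\cP$ with respect to the product measure $\nu_q(\cdot\mid G\subseteq u)$ is less than $b$. A blocked coordinate of the second kind contributes at least $(w/2)^2/(2w)=w/8$ to the sum in (F1). So at most $b+8b/w\le9b/w$ coordinates are blocked.

\emph{Property $(\star)$.} We may assume $t\ge1$. Fix a literal $e$ on an unblocked coordinate. Draw $u$ from $\Pr_\cP$ conditioned on $e\in u$, and let $F=u\setminus(G\cup\{e\})$. By \eqref{eq:spread}, every nonempty $H$ satisfies
\[
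\Pr[H\subseteq F]\le\frac{(2w)^{|H|+1}}{w/2}\le(8w)^{|H|}.
\]
Suppose first that each of the $2N$ literals is \emph{available} independently with probability $\alpha$. The available set can be coupled to contain $t$ independent random sets of density $\alpha/t\ge8wCL$. By Theorem~\ref{thm:spread}, some set in the support of $F$ is entirely available, except with probability at most $2^{-t}$.

The same bound holds when the available literals are $\{(i,y_i):i\in U\}$ with $y\sim\mu$. To see this, switch the coordinates from one experiment to the other one at a time, conditioning on all the others. No set in the support of $F$ has both literals of a coordinate $i$. So the conditional event, unless it is trivial, requires $(i,1)$, or requires $(i,0)$, or requires at least one of the two. Under $y$ these have probabilities $\alpha$, $1-\alpha$ and $1$. Under independent availability they have probabilities $\alpha$, $\alpha$ and at most $1$. No switch lowers the probability of success.

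Take a union bound over the literals $e$. If some member of $\cP$ agrees with $y$, then $G$ agrees with $y$. The member found for $e=(i,y_i)$ then agrees with $y$ and writes $i$.
\end{proof}

We now define the object that links data structures to decision trees. For the rest of this subsection $f$ is a fixed function, and $x$ is a uniformly random set of size $n$. Since $n$ is a mode of the size of $y\sim\mu$, the law of $x$ is pointwise at most $(N+1)\mu$.

\begin{definition}[certificate system]\label{def:cert}
Let $\sigma\ge1$, $0<\eps\le1/2$ and $\theta=\eps^2/\sigma$. A \emph{certificate system} for $f$ of size $d$ and error $\eta$ consists of the following.
\begin{itemize}
\item A random variable $\omega$, independent of $x$, and a set $T_\omega\subseteq U$ with $\Pr[i\in T_\omega]\le\theta$ for all $i$.
\item A set $\Pi$ of \emph{labels} with $(N+1)|\Pi|\le e^\sigma$. Each label $\pi$ has a value $v_\pi$ and a set $J_\pi\subseteq U$ with $|J_\pi|\le d$.
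\item Families $\Acc(\pi,\omega)\subseteq\{0,1\}^N$, and a rule $\pi(x,\omega)\in\Pi$ with $v_{\pi(x,\omega)}=f(x)$.
\end{itemize}
They must satisfy three conditions.
\begin{enumerate}
\item[(C1)] Whether $y\in\Acc(\pi,\omega)$ depends only on the coordinates of $y$ in $J_\pi\cup T_\omega$.
\item[(C2)] $\Pr[x\notin\Acc(\pi(x,\omega),\omega)]\le\eta$.
\item[(C3)] For every $\omega$, the family $\Bad_\omega=\{y:\exists\pi,\ y\in\Acc(\pi,\omega),\ f(y)\ne v_\pi\}$ has $\mu(\Bad_\omega)\le e^{-\sigma/\eps}$.
\end{enumerate}
\end{definition}

The set $T_\omega$ may be very large. What matters is that it is sparse and independent of $x$.

\begin{lemma}[from certificates to trees]\label{lem:tree}
If $f$ has a certificate system of size $d$ and error $\eta$, then some decision tree as in Definition~\ref{def:adaptive}, with $k=\lceil2\alpha d/(\eps\theta)\rceil$, computes $f(x)$ with probability at least $1-2\eta-10\eps$.
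\end{lemma}

\begin{proof}
Write $\pi=\pi(x,\omega)$. The tree proceeds as follows. While some unprobed $i$ has probability more than $\theta$ of lying in $J_\pi$, given the answers so far, it probes such an $i$. It then outputs the most likely value of $f(x)$. Each probe lies in $J_\pi$ with conditional probability more than $\theta$, and at most $d$ probes lie in $J_\pi$. So the expected number of probes is at most $d/\theta$.

Let $\lambda$ be the leaf reached by $x$. It is independent of $\omega$. Given $\lambda$, let $(x',\omega',\pi')$ be an independent copy of $(x,\omega,\pi)$. The error of the tree is at most
\[
\Pr[f(x)\ne f(x')]=\Pr[v_\pi\ne v_{\pi'}].
\]
We bound this by building one set $y$ that passes both certificates.

\emph{Entropy budget.} Let $Z=(\lambda,\omega,\pi)$ and $Z'=(\lambda,\omega',\pi')$. Let $P_Z$ be the law of the unprobed coordinates of $x$ given $Z$, and let $\Phi(Z)=\KL(P_Z\|\mu)$. Let $\Phi_0$ be the relative entropy of the law of $\lambda$ with respect to the law of the leaf reached by a sample of $\mu$. By the chain rule,
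\begin{equation}\label{eq:budget}
\Phi_0+\E\,\Phi(Z)=\KL(\mathrm{law}(x)\|\mu)+I(x;\pi\mid\lambda,\omega)\le\ln(N+1)+\ln|\Pi|\le\sigma .
\end{equation}

\emph{The overlap.} Let $S$ and $S'$ be the sets of unprobed coordinates in $J_\pi\cup T_\omega$ and in $J_{\pi'}\cup T_{\omega'}$, and let $H=S\cap S'$. By the stopping rule, given $Z$, each coordinate lies in $S'$ with probability at most $2\theta$. By (F2) and \eqref{eq:budget}, $\E\,\KL(P_Z^H\|\mu^H)\le2\theta\sigma=2\eps^2$. By Pinsker's and Jensen's inequalities, the expected total variation distance between $P_Z^H$ and $\mu^H$ is at most $\eps$. The same holds for $Z'$.

Keep $(Z,Z')$ and redraw $x$ and $x'$ as follows. First draw $(x_H,x'_H)$ from a maximal coupling of $P_Z^H$ and $P_{Z'}^H$. Then complete $x$ and $x'$ independently, each from its own conditional law. The laws of $(x,Z)$, $(x',Z')$ and $(Z,Z')$ are unchanged, and now $\Pr[x_H\ne x'_H]\le2\eps$.

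\emph{The hybrid.} Define $y$ by the answers of $\lambda$ on the probed coordinates, and by $y_S=x_S$. If $x_H=x'_H$, also put $y_{S'\setminus S}=x'_{S'\setminus S}$. Draw all remaining coordinates afresh from $\mu$.

Fix $(Z,Z')$ and let $\tau(a)=\min\{P_Z^H(a),P_{Z'}^H(a)\}$. Given $y_H=a$, the vector $y_{S'\setminus S}$ is independent of $y_{S\setminus H}$. Its law is a mixture of $P_{Z'}^{S'\setminus S}(\cdot\mid a)$, with weight $\tau(a)/P_Z^H(a)$, and of $\mu$. By the chain rule and convexity, the unprobed part of $y$ has relative entropy with respect to $\mu$ at most
\[
\Phi(Z)+\sum_a\tau(a)\,\KL\big(P_{Z'}^{S'\setminus S}(\cdot\mid a)\,\big\|\,\mu\big)\le\Phi(Z)+\Phi(Z').
\]
The set $y$ reaches the leaf $\lambda$, which is independent of $\omega$. So convexity and \eqref{eq:budget} give
\[
\KL\big(\mathrm{law}(y,\omega)\,\big\|\,\mu\otimes\mathrm{law}(\omega)\big)\le\Phi_0+2\,\E\,\Phi(Z)\le2\sigma .
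\]
By (C3) and (F3), $\Pr[y\in\Bad_\omega]\le(2\sigma+\ln2)\,\eps/\sigma\le3\eps$. The same bound holds for $\omega'$.

Suppose that $x_H=x'_H$, that $x\in\Acc(\pi,\omega)$ and $x'\in\Acc(\pi',\omega')$, and that $y\notin\Bad_\omega\cup\Bad_{\omega'}$. By (C1), $y$ lies in both accepting families, and so $v_\pi=f(y)=v_{\pi'}$. The error of the tree is therefore at most $2\eps+2\eta+6\eps$.

\emph{Truncation.} If $k\ge n$, the lemma is trivial. Otherwise $d/(\eps\theta)\le kN/(2n)<N/2$. Stop the tree before it exceeds $d/(\eps\theta)$ probes, which adds at most $\eps$ to the error. Each probe is now positive with conditional probability at most $2\alpha$. So the expected number of positive answers is at most $2\alpha d/\theta\le\eps k$. Stopping at the $k$-th positive answer adds at most another $\eps$.
\end{proof}

\subsection{Analysis over Fully-Dynamic Data Streams}

Consider an exact $s$-bit structure with overhead $K$ at size $n$, and fix its seed. For states $m$ and $m'$, define two families.
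\begin{itemize}
\item $X_m$ consists of the sets $y$ such that some execution ends in state $m$ with current set $y$.
\item $W_{m,m'}$ consists of the segments that can lead from $m$ to $m'$ without a recovery.
\end{itemize}
Exactness, and the fact that a transition without recovery does not see the set, give
\begin{equation}\label{eq:closure}
y\in X_m\ \Longrightarrow\ f(y)=\out(m),\qquad\qquad
y\in X_m,\ u\in W_{m,m'}\ \Longrightarrow\ u\circ y\in X_{m'} .
\end{equation}

\paragraph{Parameters.}
Assume that $s\ge L$ is an integer, $1\le K\le N$, and $1/N\le\eps\le1/2$. For a large absolute integer constant $c$, set
\[
b=cs,\quad \sigma=4bL^2,\quad \theta=\frac{\eps^2}{\sigma},\quad p=\frac{\eps}{K},\quad
r=\Big\lceil\frac{14\sigma}{\eps p}\Big\rceil,\quad R=2r,\quad q=\frac{\min\{p,\theta\}}{R}.
\]
We have $R(N+1)4^s/\eps\le c\,2^{O(s)}$, where the constant in the exponent does not depend on $c$. Also $\sigma\ge4cL^3$. Hence, for $c$ large enough,
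\begin{equation}\label{eq:params}
R(N+1)4^s2^{-b}\le\eps\qquad\text{and}\qquad t:=\lfloor1/(8CqL)\rfloor\ge R .
\end{equation}

Apply Lemma~\ref{lem:pieces}, with these $q$ and $b$, to every $W_{m,m'}$. In total there are at most $4^s(2N+1)^b\le2^{2bL}$ pieces.

\paragraph{The stream.}
Let $q_0=p$ and $q_1=\dots=q_R=q$. Draw independent uniform variables $\xi_{ij}\in[0,1]$ for $i\in U$ and $0\le j\le R$. For a set $y$, define the segment $u_j(y)$ by
\[
u_j(y)_i=\begin{cases}1&\text{if }y_i=1\text{ and }\xi_{ij}\le q_j,\\
0&\text{if }y_i=0\text{ and }\xi_{ij}\le q_j\,\alpha/(1-\alpha),\\
*&\text{otherwise.}\end{cases}
\]
This segment agrees with $y$. If $y\sim\mu$, its law is $\nu_{q_j}$. If $|y|=n$, its expected length is $2nq_j$.

An \emph{epoch} is the stream $u_0(x),u_1(x),\dots,u_R(x)$. It leaves $x$ unchanged, and its expected length is at most $4np$. We initialize the structure on the random $n$-element set $x$, and run $M\ge\max\{1,c_0/\eps\}$ epochs with independent variables $\xi_{ij}$. We then select one of the epochs uniformly at random.

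Let $\rho$ be the probability, for the fixed seed, that the selected epoch contains a recovery. The stream does not depend on the seed or on the coins. So Definition~\ref{def:overhead} gives
\begin{equation}\label{eq:rho}
\E_{\mathrm{seed}}\,\rho\le c_0/M+4Kp\le5\eps .
\end{equation}
Let $\omega$ consist of the variables $\xi_{ij}$ of all the epochs, the index of the selected epoch, and the private coins. From now on, $\xi_{ij}$ and $u_j$ refer to the selected epoch.

\paragraph{The certificates.}
A label $\pi$ consists of two states $m_0,m_1$ and a list of at most $L$ pieces. Its value is $v_\pi=\out(m_0)$. The set $J=J_\pi$ consists of the coordinates blocked in at least one of the listed pieces. Thus
\[
|J|\le d:=\frac{9bL}{\alpha q},\qquad (N+1)|\Pi|\le2^L4^s(1+2^{2bL})^L\le e^\sigma .
\]
Let $T_\omega=\{i:\xi_{ij}\le q\text{ for some }j\ge1\}$. It contains each $i$ with probability at most $Rq\le\theta$.

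A set $y$ belongs to $\Acc(\pi,\omega)$ if it satisfies the following two conditions.
\begin{enumerate}
\item[(A1)] The $\mu$-probability of $X_{m_0}$, given that the coordinates in $J$ equal $y_J$, is at least $e^{-2\sigma}$. The $\nu_p$-probability of $W_{m_0,m_1}$, given that the coordinates in $J$ equal $u_0(y)_J$, is also at least $e^{-2\sigma}$.
\item[(A2)] There are states $m_2,\dots,m_{R+1}$ with $\out(m_{R+1})=v_\pi$, and for each $1\le j\le R$ a piece $\cP_j$ of $W_{m_j,m_{j+1}}$ containing $u_j(y)$, such that every $i\notin J$ is blocked in at most $r$ of $\cP_1,\dots,\cP_R$.
\end{enumerate}
For fixed $\pi$ and $\omega$, condition (A1) depends only on $y_J$, and (A2) depends only on $y_{T_\omega}$. So (C1) holds.

\begin{lemma}[completeness]\label{lem:complete}
There is a rule $\pi(x,\omega)$ with $v_{\pi(x,\omega)}=f(x)$ that satisfies (C2) with $\eta=\rho+2\eps$.
\end{lemma}

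\begin{proof}
Let $m_0,\dots,m_{R+1}$ be the actual states at the segment boundaries of the selected epoch. They all have output $f(x)$. The label uses these $m_0$ and $m_1$.

Call the run \emph{regular} if the epoch contains no recovery and no $u_j(x)$ with $j\ge1$ lies in the remainder of any $W_{m,m'}$. The law of $u_j(x)$ is at most $(N+1)\nu_{q_j}$. So, by \eqref{eq:params}, the run is regular except with probability $\rho+\eps$. If it is not regular, the label gets the empty list.

In a regular run, each $u_j(x)$ with $j\ge1$ lies in a piece $\cP_j$ of $W_{m_j,m_{j+1}}$. Call a coordinate \emph{heavy} if it is blocked in more than $r=R/2$ of these pieces. By averaging, for any nonempty set of heavy coordinates, some $\cP_j$ blocks more than half of that set. Choosing greedily, we find at most $L$ pieces that together block all the heavy coordinates. They form the list of the label, and then (A2) holds for $x$.

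In a regular run we also have $x\in X_{m_0}$ and $u_0(x)\in W_{m_0,m_1}$. For a fixed label, the members of $X_{m_0}$ that violate the first part of (A1) have $\mu$-measure at most $e^{-2\sigma}$. The same is true, under $\nu_p$, of the members of $W_{m_0,m_1}$ and the second part. By a union bound over the labels, the probability of a regular run that violates (A1) is at most $2(N+1)|\Pi|e^{-2\sigma}\le2e^{-\sigma}\le\eps$.
\end{proof}

\begin{lemma}[soundness]\label{lem:sound}
Condition (C3) holds.
\end{lemma}

\begin{proof}
Fix $\omega$. Say that $y$ is \emph{near} a label $\pi$ if there are $\tilde x\in X_{m_0}$ and $\tilde u\in W_{m_0,m_1}$ such that $\tilde u\circ\tilde x$ equals $y$ on $J_\pi$ and differs from $y$ in at most $r$ coordinates. Call $y$ \emph{generic} if it has property $(\star)$ for every piece, and it is near every label for which it satisfies (A1).

\emph{Almost every $y\sim\mu$ is generic.} Fix a label, and condition on a value of $y_J$ that satisfies (A1). Consider the members $\tilde x\in X_{m_0}$ with $\tilde x_J=y_J$, and the members $\tilde u\in W_{m_0,m_1}$ with $\tilde u_J=u_0(y)_J$. Every such pair produces $y_J$ on $J$. Restricted to $U\setminus J$, the two families have measure at least $e^{-2\sigma}$ each, and they depend on $y$ only through $y_J$. By Lemma~\ref{lem:iso} on $U\setminus J$ and Markov's inequality, $y$ fails to be near the label with probability at most
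\[
e^{4\sigma}(1+p)^{-r}\le e^{4\sigma-pr/2}\le e^{4\sigma-7\sigma/\eps}.
\]
By \eqref{eq:params} we have $t\ge R\ge28\sigma/\eps$. Summing over the labels, and using Lemma~\ref{lem:pieces} for each piece, we find that $y$ is not generic with probability at most
\[
e^{5\sigma-7\sigma/\eps}+2^{2bL}\cdot2N\cdot2^{-t}\le2e^{-2\sigma/\eps}\le e^{-\sigma/\eps}.
\]

\emph{A generic $y$ is not in $\Bad_\omega$.} Let $y\in\Acc(\pi,\omega)$ be generic, and take the states and pieces given by (A2). Since $y$ is near $\pi$, \eqref{eq:closure} gives a set $z=\tilde u\circ\tilde x\in X_{m_1}$ that differs from $y$ in at most $r$ coordinates, all outside $J$. Each of these coordinates is unblocked in at least $R-r=r$ of the pieces $\cP_1,\dots,\cP_R$. So we can assign them greedily to distinct indices $j$ at which they are unblocked.

The segment $u_j(y)\in\cP_j$ agrees with $y$. If a coordinate $i$ is assigned to $j$, then $(\star)$ gives a segment $\tilde u_j\in\cP_j$ that agrees with $y$ and writes $i$. For every other $j$, let $\tilde u_j=u_j(y)$. Applying $\tilde u_1,\dots,\tilde u_R$ to $z$ corrects every wrong coordinate and spoils none, so the result is $y$. By \eqref{eq:closure}, $y\in X_{m_{R+1}}$, and hence $f(y)=\out(m_{R+1})=v_\pi$.
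\end{proof}

Putting the lemmas together yields the main theorem.

\begin{theorem}\label{thm:main}
Let $n\le N/2$ and $0<\eps<1$. Let $f$ be a signature scheme with an exact $s$-bit structure of overhead $K\ge1$ at size $n$, and put $\bar s=\max\{s,L\}\,L^2$. Then there is an adaptive $k$-MinHash $g$, jointly distributed with $f$, such that
\[
k=O\big(\eps^{-7}\,\bar s^{\,3}K(K+\bar s)\big)
\]
and $\Pr[g(A)\ne f(A)]\le\eps$ for a uniformly random set $A$ of size $n$. If $f$ is symmetric, then $g$ can be taken symmetric and $\eps$-close to $f$ at size $n$.
\end{theorem}

\begin{proof}
After rescaling $\eps$, it suffices to obtain error $24\eps$ for $\eps\le1/2$. If $K>N$ or $\eps<1/N$, we may take $k=n$. Otherwise pad the memory so that $s\ge L$, and use the parameters above, for which $\sigma=O(\bar s)$.

For each seed, Lemmas~\ref{lem:complete} and~\ref{lem:sound} give a certificate system of size $d$ and error $\rho+2\eps$. Lemma~\ref{lem:tree} gives a tree of error at most $2\rho+14\eps$. By \eqref{eq:rho}, the average error over the seeds is at most $24\eps$. Since $bL\le\sigma$ and $R=O(\sigma K/\eps^2)$,
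\[
k=\Big\lceil\frac{18\,bL}{q\,\eps\,\theta}\Big\rceil
=O\Big(\sigma\cdot R\Big(\frac K\eps+\frac\sigma{\eps^2}\Big)\cdot\frac{\sigma}{\eps^3}\Big)
=O\big(\eps^{-7}\sigma^3K(K+\sigma)\big).
\]

If $f$ is symmetric, replace $(f,g)$ by $(f\circ\varphi,g\circ\varphi)$, where $\varphi$ is an independent uniformly random permutation. This preserves the law of $f$, makes $g$ symmetric, and maps every fixed $n$-element set to a uniformly random one.
\end{proof}

The proof uses the bound on the overhead only for streams that never change the set. It uses exactness on streams that do.

\begin{proposition}\label{prop:converse}
Every symmetric adaptive $k$-MinHash for size $n$ has an exact structure with $O(k\log N)$ bits and overhead $2k$ at size $n$. A recovery can be carried out in $k$ passes over the set with $O(k\log N)$ bits of working memory, given free access to the tree.
\end{proposition}

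\begin{proof}
By symmetry, we may assume that the seed includes an independent uniformly random relabeling $\varphi$ of $U$. The structure stores the at most $k$ elements found by the tree, which determine the current path. It makes a recovery if an update contradicts an answer on that path, and otherwise does nothing. This is exact.

Consider an update of a fixed stream that really changes the current set $B$, where $n/2\le|B|\le n$. Condition on the tree and on $\varphi(B)$, which fixes the path. For a deletion, the relabeled element is uniform in $\varphi(B)$, so it is on the path with probability at most $k/|B|\le2k/n$. For an insertion, it is uniform in the complement, so the probability is at most $(kN/n)/(N-n)\le2k/n$. Other updates never cause a recovery.

Finally, each pass finds the next element of the path, as the minimum of the set in the order given by the current run of negative answers.
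\end{proof}

If every pass is charged as a separate recovery, the overhead becomes $2k^2$. So the next statement also holds when recoveries must be processed as streams in small space. It follows from Theorem~\ref{thm:main}, Proposition~\ref{prop:converse} and the triangle inequality.

\begin{corollary}\label{cor:char}
For a family of symmetric schemes $f$, indexed by $N$ and $n\le N/2$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every constant $\eps>0$, $f$ is $\eps$-close at size $n$ to a symmetric scheme that has an exact structure with $\mathrm{polylog}\,N$ bits and $\mathrm{polylog}\,N$ overhead at size $n$.
\item[(ii)] For every constant $\eps>0$, $f$ is $\eps$-close at size $n$ to a symmetric adaptive $k$-MinHash with $k=\mathrm{polylog}\,N$.
\end{enumerate}
\end{corollary}

\section{Cosine, Hamming, and Tightness}\label{sec:apps}

\subsection{Cosine and Hamming Similarity}

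For the two notions named in \cite{CGPS25}, a direct argument gives nearly tight bounds. It depends only on collision probabilities, so it applies to every scheme for the given notion.

\begin{lemma}\label{lem:sens}
Let $f$ have an exact $s$-bit structure of overhead $K$ at size $n$, and let $n/2+1\le n'\le n$. For a uniformly random set $A$ of size $n'$ and a uniformly random $i\in A$,
\[
\Pr[f(A)\ne f(A\setminus\{i\})]\le2(K+s+1)/n .
\]
\end{lemma}

\begin{proof}
Initialize the structure on $A$. Repeatedly delete a fresh random $i\in A$ and insert it again. Let $m$ be the state just before one of the deletions, and let $F_m$ be the intersection of all the sets in $X_m$. Then $F_m\subseteq A$. A fixed set of $j$ elements is contained in $A$ with probability at most $2^{-j}$. So $\Pr[|F_m|\ge j]\le2^{s-j}$, and $\E|F_m|\le s+1$. Hence $\Pr[i\in F_m]\le2(s+1)/n$.

Suppose that $i\notin F_m$ and that the deletion causes no recovery. Some $B\in X_m$ does not contain $i$. By \eqref{eq:closure}, both $B$ and $A\setminus\{i\}$ are consistent with the next state. So $f(A\setminus\{i\})=f(B)=f(A)$. In the long run, the expected fraction of the deletions that cause a recovery is at most $2K/n$, and the claim follows.
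\end{proof}

\begin{theorem}\label{thm:cosine}
Let $2\le n\le N/2$. All structures below are exact, and their overhead is taken at size $n$.
\begin{enumerate}
\item[(a)] Suppose that $\Pr[f(A)=f(B)]=1-\angle(A,B)/\pi$ for all nonempty $A,B$, where $\angle$ is the angle between the characteristic vectors. Then every structure for $f$ has $s+K+1\ge\sqrt n/(2\pi)$. SimHash is such a scheme, and it has a structure with $s=O(\log N)$ and $K=O(\sqrt n\log^{3/2}N)$.
\item[(b)] Let $1\le\Delta\le n/2$. Suppose that $\Pr[f(A)\ne f(B)]\ge1/4$ whenever $A$ and $B$ are at Hamming distance $\Delta$. Then every structure for $f$ has $s+K+1\ge n/(8\Delta)$. The parity sketch of \cite{KOR00} is such a scheme, and it has a structure with $s=1$ and $K=n/(2\Delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Deleting one of $n$ elements turns the characteristic vector by the angle $\arcsin(n^{-1/2})\ge n^{-1/2}$. Lemma~\ref{lem:sens} gives the lower bound.

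SimHash is the sign of $S=\sum_{i\in A}g_i$, where the weights $g_i$ are independent standard Gaussians. Let $\Gamma=\max\{1,\max_i|g_i|\}$. At initialization and at each recovery, store the sign of $S$ and the countdown $\tau=\max\{1,\lceil|S|/\Gamma\rceil\}\le N$. Make the next recovery at the $\tau$-th following update. The first $\tau-1$ updates cannot change the sign, so the structure is exact.

Let $S_t$ be the sum at time $t$. At each of the $\tau$ time steps of a countdown, $1+|S_t|/\Gamma\le2\tau$. So the number of recoveries is at most $2\sum_t(1+|S_t|/\Gamma)^{-1}$. For a fixed set of size at least $n/2$ and any $z\geq 0$, we have $\Pr[|S_t|\le z]=O((1+z)/\sqrt n)$. Also $\Gamma=O(\sqrt{\log N})$ except with probability $1/N$. Summing over dyadic ranges of $|S_t|$ shows that each term has expectation $O(n^{-1/2}\log^{3/2}N)$.

(b) Delete $\Delta$ random elements from a random $n$-element set, one after the other. One of these steps changes the signature with probability at least $1/(4\Delta)$. Apply Lemma~\ref{lem:sens} at the size of that step.

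For the upper bound, let $V$ contain each element of $U$ independently with probability $1/(2\Delta)$, and let $f(A)=|A\cap V|\bmod2$. Sets at distance $\Delta$ get different signatures with probability $(1-(1-1/\Delta)^\Delta)/2>1/4$. The structure makes a recovery whenever the updated element lies in $V$.
\end{proof}

\subsection{Limits of the Main Theorem}

\begin{proposition}\label{prop:tight}
There is a constant $\eps_0>0$ such that the following holds for $N=2n$ large enough. Let $f$ be SimHash with independent uniform $\pm1$ weights. Then $f$ has an exact structure with $s=O(\log n)$ and $K=O(\sqrt n\log^{3/2}n)$. On legal streams it can be maintained in $O(\log n)$ bits with no recovery. However, every adaptive $k$-MinHash with $k\le n/8$ differs from $f$ on a random $n$-element set with probability at least $\eps_0$.
\end{proposition}

\begin{proof}
The structure and the analysis of Theorem~\ref{thm:cosine}(a) apply unchanged to $\pm1$ weights. On legal streams it suffices to store $S$.

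The tree makes at most $n/4$ probes. With probability $1-o(1)$, each of the two weights occurs at least $3n/4$ times in $U$. Condition on such a seed and on the leaf. Each weight then occurs on at least $n/2$ unprobed elements. The rest of $A$ is a uniform subset of the unprobed elements, of density between $3/8$ and $4/7$. So $S$ is an affine function of a hypergeometric variable, and its conditional variance is $\Theta(n)$.

Since $\E S^2=n$, the conditional mean of $S$ is at most $2\sqrt n$ in absolute value with probability at least $3/4$. In that case, by the central limit theorem for the hypergeometric distribution, both signs have conditional probability bounded away from $0$.
\end{proof}

Thus $k=\Omega(K^2/\log^3n)$ can be necessary with logarithmic memory. Moreover, Theorem~\ref{thm:main} fails for structures that only work on legal streams.

The last example is the Tribes function of \cite{BL85}. It shows that exactness is needed. It also shows that Theorem~\ref{thm:main} does not follow from the stability guaranteed by Lemma~\ref{lem:sens}.

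\begin{proposition}\label{prop:tribes}
Let $N=2n=\ell\,2^{\ell-1}$ with $\ell$ large. Partition $U$ uniformly at random into blocks of size $\ell$, and let $f(A)=1$ if $A$ contains a block and $f(A)=0$ otherwise.
\begin{enumerate}
\item[(a)] For every $\delta\in(0,1)$, some structure with $O(\log n)$ bits and overhead $O(\delta^{-1}\log n)$ is correct with probability $1-\delta$ at each time, on every fixed stream whose sets have size at most $n$.
\item[(b)] For some constant $\eps_1>0$, every adaptive $k$-MinHash that is $\eps_1$-close to $f$ at size $n$ has $k=\Omega(n/\log n)$. Consequently, every exact structure for $f$ has $s+K=\Omega(n^{1/5}/\log^2n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) An update of $i$ can change $f$ only if the other $\ell-1$ members of its block are present. This has probability at most $2^{-(\ell-1)}=\ell/N$. The structure stores the last computed value and makes a recovery every $\lceil\delta N/\ell\rceil$ updates.

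(b) Let $A$ be a random $n$-element set. There are $2^{\ell-1}$ blocks, so $\Pr[f(A)=1]\le1/2$. Suppose that the tree makes at most $2^{\ell-2}=n/\ell$ probes. At every leaf, at least $2^{\ell-2}$ blocks are untouched. Each of them is contained in $A$ with conditional probability at least
\[
\Big(\frac{n-n/\ell-\ell}{N}\Big)^{\ell}=\Omega(2^{-\ell}).
\]
These events are pairwise negatively correlated. By the second moment method, $f(A)=1$ has conditional probability $\Omega(1)$ at every leaf.

If the tree outputs $0$ with probability at least $1/4$, its error is therefore $\Omega(1)$. Otherwise its error is at least $3/4-1/2$. Hence $2k>n/\ell$ when $\eps_1$ is small enough. The bound on $s+K$ follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Future Work}\label{sec:future}

Theorem~\ref{thm:main} has the right exponent of $K$, but we expect that its dependence on $s$ can be lowered. Is $k=\widetilde O(sK^2)$ enough for constant $\eps$?

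Our reduction treats one set size at a time and is not efficient. It would be useful to obtain a single scan that serves all sizes, or one that can be computed quickly from a given structure.

Finally, Proposition~\ref{prop:tribes} separates exact structures from those with constant error. We do not know how small the error probability must be for the characterization to hold again.

\end{document}
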